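# A Second-Moment Proof of Tightness for Occupancy-based Quantile Risk Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Occupancy-based Quantile Risk Control (OQRC), due to Shi, Xi, Jing and Wei, bounds the quantile risk of $m$ test losses using $n$ calibration losses. Their tightness theorem states that this bound is within $\mathcal O_p(n^{-1/2})$ of the optimal one. Its proof combines uniform convergence of empirical quantiles with a coupling of discrete and continuous order statistics. We give a shorter, self-contained proof that needs neither. The OQRC bound is a quantile over multisets of the *unsorted* losses, and two typical multisets are two independent test sets. The theorem then follows from one count, one volume computation and Markov's inequality, under weaker hypotheses than the original. We also show that the finite-sample validity claimed alongside the tightness theorem is false: at nominal level 90% with $n=200$, coverage can be below 5%. The same count gives a corrected guarantee.

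## 1 Introduction

Distribution-free risk control uses held-out data to certify that a black-box predictor has small loss [2, 3]. When rare large losses matter, the mean is replaced by a quantile-based risk measure such as the conditional value-at-risk (CVaR). Snell et al. [4] bound such measures through confidence bands, and Chen et al. [5] through a normal approximation.

Shi et al. [1] propose OQRC, whose bound $R^+$ is computed from all ways of placing the test losses among the sorted calibration losses. They make two claims about it.

The first is *tightness* [1, Theorem 3.6]: $R^+$ converges to the optimal bound at rate $n^{-1/2}$. This is the rate announced in their abstract, and we take it as the main theorem. The only proof we know is theirs. It uses a Lipschitz estimate, the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, a perturbation bound for inverse distribution functions, and a coupling between a lattice simplex and uniform order statistics. The coupling is asserted there but not constructed.

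The second claim is *finite-sample validity* at level $1-\delta$ [1, Theorems 3.2 and 3.5]. We do not prove it, because it is false as stated.

In this work, we compare distribution functions at two points instead of comparing quantile functions everywhere. This has three outcomes.

- We prove the tightness theorem in full (Theorem 3.2), with no coupling, no uniform convergence and no result from [1]. The upper bound on the density is not needed, and the lower bound is used only near the optimal bound.
- We refute the validity claim with i.i.d. examples, for both the test risk and the population risk (Section 4).
- We prove validity for the test risk up to an explicit error. A change of nominal level removes the error and preserves the rate (Theorem 3.3).

## 2 Preliminaries

**Problem setup.** A predictor with parameter $\lambda\in\Lambda\subseteq\mathbb R$ incurs a loss $X\in[L,U]$ with distribution function $F_X$. We fix $\lambda$ and omit it from the notation, except when it is being selected.

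**Assumption 2.1.** The calibration losses $X_1,\dots,X_n$ and the test losses $Y_1,\dots,Y_m$ are independent copies of $X$.

Ties are allowed. For a distribution function $F$, write $F^{-1}(p)=\inf\{x:F(x)\ge p\}$.

**Definition 2.2 (Quantile-based risk measure).** For a probability measure $\psi$ on $(0,1]$, let $R_\psi(F)=\int F^{-1}(p)\,\psi(dp)$.

A point mass gives the value-at-risk, and the uniform law on $(\beta,1]$ gives the $\beta$-CVaR. The risk of the empirical distribution of a list $y\in\mathbb R^m$ is

$$
g(y)=\sum_{j=1}^m \psi\Big(\big(\tfrac{j-1}{m},\tfrac jm\big]\Big)\,y_{(j)}.
$$

This is a weighted average of the sorted entries. Hence $g$ is symmetric, and

$$
\min_j y_j\le g(y)\le\max_j y_j,\qquad g(y_1+t,\dots,y_m+t)=g(y)+t. \tag{1}
$$

The test risk is $R_{\rm test}=g(Y_1,\dots,Y_m)$, and we denote its distribution function by $H$. For $\delta\in(0,1)$, the *optimal bound* is

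$$
M^*=H^{-1}(1-\delta).
$$

**The OQRC bound.** Let $X_{(1)}\le\dots\le X_{(n)}$ be the sorted calibration losses, and set $X_{(n+1)}=U$. An *occupancy vector* is a vector $\mathbf x=(x_0,\dots,x_n)$ of nonnegative integers with sum $m$. There are $K=\binom{n+m}{m}$ of them.

Let $\Phi^+(\mathbf x)$ be the value of $g$ on the list that contains $x_i$ copies of $X_{(i+1)}$ for each $i$. With $S_i=x_0+\dots+x_i$ and $S_{-1}=0$, this is the functional of [1]:

$$
\Phi^+(\mathbf x)=\sum_{i=0}^n\psi\big((S_{i-1}/m,\,S_i/m]\big)\,X_{(i+1)}.
$$

The OQRC bound is

$$
R^+=(F^+)^{-1}(1-\delta),\qquad\text{where}\quad F^+(r)=\frac1K\sum_{\mathbf x}\mathbf 1\{\Phi^+(\mathbf x)\le r\}.
$$

Given a risk level $\alpha$, OQRC selects $\lambda^*=\inf\{\lambda\in\Lambda:R^+(\lambda)\le\alpha\}$.

## 3 Method

We show that $F^+(r)$ estimates $H(r)$ at each fixed $r$, and that $H$ crosses the level $1-\delta$ at least linearly. Appendices A.1 and A.2 contain the entire proof of tightness.

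### 3.1 A Second-Moment Bound via Unsorted Losses

An occupancy vector chooses $m$ of the $n+1$ available values, with repetition. Since $F^+$ averages over all such choices, it does not matter whether the values were sorted first. For large $n$, two random choices rarely repeat an index, share an index, or use the added value $U$. When none of this happens, they are two independent test sets.

**Lemma 3.1.** *Under Assumption 2.1, for every $r\in\mathbb R$,*

$$
\mathbb E\big[(F^+(r)-H(r))^2\big]\le\frac{2m^2}{n}.
$$

The argument is Hoeffding's variance computation for U-statistics [6], applied to multisets.

### 3.2 Tightness of OQRC

**Theorem 3.2.** *Fix $\lambda$, $m$, $\psi$ and $\delta$. Under Assumption 2.1, suppose that $X$ has a density satisfying $f_X\ge c>0$ on $[L,U]$. Then*

$$
|R^+-M^*|=\mathcal O_p(n^{-1/2}).
$$

*More precisely, put $\eta=\frac12\min\{M^*-L,\,U-M^*\}$ and $\kappa=c^m\eta^{m-1}$. Then $\eta>0$, and for all $n\ge1$ and $0<\varepsilon\le\eta$,*

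$$
\mathbb P\big(|R^+-M^*|>\varepsilon\big)\le\frac{4m^2}{n\kappa^2\varepsilon^2}. \tag{2}
$$

This contains [1, Theorem 3.6], which also assumes $f_X\le C$. The proof in fact gives (2) for any $c,\eta>0$ such that the law of $X$ dominates $c$ times Lebesgue measure on $[M^*-2\eta,M^*+2\eta]$. The law may therefore have atoms, and it may have gaps away from $M^*$.

### 3.3 A Corrected Finite-Sample Guarantee

Lemma 3.1 also limits how far the coverage can fall below its nominal level.

**Theorem 3.3.** *Let Assumption 2.1 hold, and put $\gamma_n=m\sqrt{8/n}$.*

*(a) For each fixed $\lambda$, we have $\mathbb P(R_{\rm test}>R^+)\le\delta+\gamma_n$.*

*(b) Suppose that the losses are i.i.d. nonincreasing functions of $\lambda$. For any $\hat\lambda$ chosen measurably from the calibration data,*

$$
\mathbb P\big(R^+(\hat\lambda)\le\alpha<R_{\rm test}(\hat\lambda)\big)\le\delta+\gamma_n.
$$

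*(c) If $\gamma_n<\delta$ and OQRC is run with $\delta-\gamma_n$ in place of $\delta$, both probabilities are at most $\delta$. Under the hypotheses of Theorem 3.2, the resulting bound is still within $\mathcal O_p(n^{-1/2})$ of $M^*=H^{-1}(1-\delta)$.*

## 4 Counterexamples

Theorem 3.2 of [1] states that $\mathbb P(R_\psi(F_X)\le R^+)\ge1-\delta$, while its proof concerns $\mathbb P(R_{\rm test}\le R^+)\ge1-\delta$. Theorem 3.5 of [1] states that $\mathbb P(R_{\rm test}(\lambda^*)\le\alpha)\ge1-\delta$. One construction refutes all three inequalities.

### 4.1 Coverage Can Be Close to Zero

**Theorem 4.1.** *Let $n\ge1$, $\delta\in(0,1)$ and $\tau>0$. There exist a weight $\psi$, a loss whose density is bounded above and away from zero on $[L,U]$, and a level $\alpha<R_\psi(F_X)$ such that, for all sufficiently large $m$,*

$$
\mathbb P\big(R^+\le\alpha<R_{\rm test}\big)\ge1-\frac{1}{(n+1)\delta}-\tau.
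$$

On this event, $R^+$ lies below both the test risk and the population risk. For $n=200$, $\delta=0.1$ and small $\tau$, the event has probability above $0.95$.

The construction has $L=0$, so we may take $\Lambda=[0,1]$ with the continuous, nonincreasing losses $(1-\lambda)X$. On the same event, $\lambda^*=0$ and $R_{\rm test}(\lambda^*)>\alpha$.

There is no conflict with tightness. Here $n$ is fixed and $m$ is large, whereas Theorem 3.2 fixes $m$ and lets $n$ grow.

### 4.2 Failure for CVaR

The weight in Theorem 4.1 is exponential. The guarantee also fails for CVaR.

**Proposition 4.2.** *Let $n=2$, $\delta=0.1$ and $[L,U]=[0,1]$, and use the $0.04$-CVaR. Let $X$ equal $0$, $0.99$ and $1$ with probabilities $0.04$, $0.26$ and $0.70$. Then, for some $\alpha<R_\psi(F_X)$,*

$$
\liminf_{m\to\infty}\mathbb P\big(R^+\le\alpha<R_{\rm test}\big)\ge0.146>\delta.
$$

## 5 Discussion

**The gap in the validity argument.** In the absence of ties, the occupancy vector $\mathbf N$ of the actual test losses is uniformly distributed. Appendix A.2 of [1] infers that $\Phi^+(\mathbf N)$ has a uniform rank among the values $\Phi^+(\mathbf x)$. However, the order of these values depends on the calibration losses, and $\mathbf N$ is not independent of those losses. The tightness theorem does not rely on this step.

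**The Monte-Carlo version.** In practice, $F^+$ is replaced by an average $\widehat F_B^+$ over $B$ independent uniform occupancy vectors. Given the data, $\widehat F_B^+(r)$ has mean $F^+(r)$ and variance at most $1/(4B)$. Lemma 3.1 therefore holds for $\widehat F_B^+$ with right-hand side $2m^2/n+1/(4B)$. The proof of Theorem 3.2 then gives the rate $\mathcal O_p(n^{-1/2}+B^{-1/2})$ as $n,B\to\infty$.

**Discrete losses.** Appendix D of [1] leaves tightness open for losses such as the false negative proportion. Suppose that

$$
t:=\min\{H(M^*)-(1-\delta),\ (1-\delta)-H(M^*-)\}>0.
$$

For a loss with finitely many values, this holds for all but finitely many $\delta$. If $|F^+-H|<t$ both at $M^*$ and in the left limit at $M^*$, then $R^+=M^*$. Lemma 3.1 passes to left limits by bounded convergence, so Markov's inequality gives $\mathbb P(R^+\ne M^*)\le4m^2/(nt^2)$.

## 6 Related Work

**U-statistics and their quantiles.** Bounding a second moment by counting overlapping index sets goes back to Hoeffding [6]. Locating a quantile by checking the distribution function on either side of it is a textbook device [7]. Serfling [8] and Choudhury and Serfling [9] study quantiles of a kernel evaluated on all subsets of a sample, under smoothness assumptions on $H$. We claim no novelty for these tools. Our contribution is to recognize that they apply to OQRC, and that (1) supplies the required growth of $H$ without differentiability.

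**Batch predictive inference.** Gazin et al. [10] describe the joint law of the test ranks through a Pólya urn. Lee et al. [11] use this law to build exactly valid bounds for monotone functions of a test batch. They order the rank vectors by a rule that does not use the calibration scores, and they point out that their validity guarantee requires this. OQRC does not meet that requirement.

**Bounds based on spacings.** For the mean, the large-$m$ limit of OQRC is the Dirichlet-weighted bound of Gaffke [12], whose validity was proved by Vlassis and Thomas [13]. Rodríguez [14] studies discrete spacings for finite-population means. He uses the symmetry of the weights to remove the sorting, as we do. He also notes the dependence between the spacings and the sample, and gives counterexamples to validity under sampling without replacement. Our counterexamples concern i.i.d. losses and nonlinear risk measures.

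## 7 Conclusion

Once the calibration losses are left unsorted, the tightness of OQRC reduces to a second-moment bound at two points. The same bound handles Monte-Carlo sampling and discrete losses. It also provides a replacement for the finite-sample guarantee, which fails in its original form.

**Limitation.** The constant in (2) grows exponentially with $m$, and the tail bound is polynomial. This does not affect the theorem, in which $m$ is fixed, but the DKW route gives better tails once its coupling is supplied. The correction in Theorem 3.3(c) requires $n>8m^2/\delta^2$. Our results neither certify nor contradict the coverage observed in the experiments of [1].

## A Proofs

### A.1 Proof of Lemma 3.1

Assume $n\ge2m$, since otherwise the bound exceeds $1$. Put $X_{n+1}=U$, and let $I$ and $J$ range over the $K$ multisets of size $m$ from $\{1,\dots,n+1\}$. Write $X_I$ for the list $(X_i)_{i\in I}$, with multiplicity.

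Occupancy vectors are exactly the multisets of $m$ positions in the sorted list. Undoing the sort only permutes these multisets, so

$$
F^+(r)-H(r)=\frac1K\sum_I\xi_I,\qquad \xi_I=\mathbf 1\{g(X_I)\le r\}-H(r)\in[-1,1].
$$

Fix $J$. If $I$ consists of $m$ distinct elements of $\{1,\dots,n\}$, none of them in $J$, then $X_I$ is distributed as a test set and is independent of $X_J$. In that case $\mathbb E[\xi_I\xi_J]=0$. There are at least $\binom{n-m}{m}$ such $I$, and every other term is at most $1$. Hence

$$
\mathbb E\big[(F^+(r)-H(r))^2\big]
=\frac1{K^2}\sum_{I,J}\mathbb E[\xi_I\xi_J]
\le1-\frac{\binom{n-m}{m}}{\binom{n+m}{m}}
=1-\prod_{j=1}^m\Big(1-\frac{2m}{n+j}\Big)
\le\frac{2m^2}{n}.\qquad\blacksquare
$$

### A.2 Proof of Theorem 3.2

By (1), $L<R_{\rm test}<U$ almost surely. Thus $L<M^*<U$, and $\eta>0$.

**Step 1: Every interval $A\subseteq[M^*-\eta,M^*+\eta]$ satisfies $\mathbb P(R_{\rm test}\in A)\ge\kappa|A|$.**

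Consider the points

$$
y=(t,\,t+z_2,\,\dots,\,t+z_m)\quad\text{with}\quad z\in[0,\eta]^{m-1}\ \text{ and }\ g(y)\in A.
$$

Since $g(y)=t+g(0,z)$, for each $z$ the admissible values of $t$ form a translate of $A$. The map $(t,z)\mapsto y$ has determinant $1$, so these points fill a volume $\eta^{m-1}|A|$. By (1), each coordinate of such a point is within $\eta$ of $g(y)$, and hence lies in $[M^*-2\eta,M^*+2\eta]\subseteq[L,U]$. The joint density of the test losses is at least $c^m$ there, which proves the claim.

**Step 2: Markov's inequality at two points.**

We have $H(M^*-)\le1-\delta\le H(M^*)$. Applying Step 1 to $(M^*-\varepsilon,M^*)$ and $(M^*,M^*+\varepsilon)$ gives

$$
H(M^*-\varepsilon)\le1-\delta-\kappa\varepsilon,\qquad H(M^*+\varepsilon)\ge1-\delta+\kappa\varepsilon. \tag{3}
$$

If $|F^+-H|<\kappa\varepsilon$ at both points $M^*\pm\varepsilon$, then $F^+$ crosses $1-\delta$ between them, and so $|R^+-M^*|\le\varepsilon$. By Lemma 3.1 and Markov's inequality, each of these two conditions fails with probability at most $2m^2/(n\kappa^2\varepsilon^2)$. This proves (2). Taking $\varepsilon=T/\sqrt n$, for large $T$ and $n\ge T^2/\eta^2$, gives the rate. $\blacksquare$

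### A.3 Proof of Theorem 3.3

We treat (a) and (b) together.

- For (a), take $G=H$, $\widehat G=F^+$ and $\hat\theta=R^+$.
- For (b), take $G(\lambda)=H(\alpha;\lambda)$, $\widehat G(\lambda)=F^+(\alpha;\lambda)$ and $\hat\theta=\hat\lambda$.

In both cases $\widehat G$ is nondecreasing. For (b), this holds because $\Phi^+$ is nondecreasing in each calibration loss. Let $E=\{\widehat G(\hat\theta)\ge1-\delta\}$. The test data are independent of the calibration data, so the probability to be bounded equals

$$
\mathbb E\big[(1-G(\hat\theta))\mathbf 1_E\big]\le\delta+\mathbb E W,\qquad W=\big(1-\delta-G(\hat\theta)\big)_+\mathbf 1_E.
$$

Put $\rho=2m^2/n$ and let $t>0$. If $W>t$, then $\widehat G(\theta)\ge1-\delta$ for some $\theta$ in the deterministic set $\{G<1-\delta-t\}$. For each fixed $\theta$ in that set, this event has probability at most $\rho/t^2$ by Lemma 3.1. The events increase with $\theta$, so their union is the limit of an increasing sequence of them and obeys the same bound. Therefore

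$$
\mathbb EW\le\int_0^\infty\min\{1,\rho/t^2\}\,dt=2\sqrt\rho=\gamma_n.
$$

This proves (a) and (b), and the first assertion of (c) follows by substitution.

For the rate, let $\gamma_n/\kappa<\varepsilon\le\eta$. By (3), the corrected bound is within $\varepsilon$ of $M^*$ whenever $|F^+-H|<\kappa\varepsilon-\gamma_n$ at both points $M^*\pm\varepsilon$. This fails with probability at most $2\rho/(\kappa\varepsilon-\gamma_n)^2$. Take $\varepsilon=T/\sqrt n$ as before. $\blacksquare$

### A.4 Proof of Theorem 4.1

Let $V_1,\dots,V_n,V_1',\dots,V_n'$ be independent and uniform on $[0,1]$.

**Step 1: Two limits as $m\to\infty$ with $n$ fixed.**

For a uniform occupancy vector, $(S_{i-1}+i)_{i=1}^n$ is a uniform strictly increasing $n$-tuple in $\{1,\dots,m+n\}$. This is the law of $n$ sorted independent uniform draws from that set, conditioned on being distinct. The conditioning event has probability tending to $1$, so

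$$
(S_0/m,\dots,S_{n-1}/m)\ \xrightarrow{d}\ (V'_{(1)},\dots,V'_{(n)}). \tag{4}
$$

Next, let $\widehat F_m$ be the empirical distribution function of the test losses. If $\psi$ has a density bounded by $C_\psi$, the Glivenko–Cantelli theorem gives, almost surely,

$$
|R_{\rm test}-R_\psi(F_X)|\le C_\psi\int_0^1|\widehat F_m^{-1}-F_X^{-1}|=C_\psi\int_L^U|\widehat F_m-F_X|\longrightarrow0. \tag{5}
$$

**Step 2: The construction.**

Let $\Delta=\max_i\,(V'_{(i)}-V_{(i)})$, and read the $2n$ points from left to right. We have $\Delta\le0$ exactly when every initial segment contains at least as many primed as unprimed points. By the classical Catalan count, this holds for $\frac1{n+1}\binom{2n}{n}$ of the $\binom{2n}{n}$ equally likely arrangements. We can therefore choose $s>0$ with

$$
\mathbb P(\Delta\le2s)<\frac1{n+1}+\delta\tau.
$$

Choose $a>0$ so large that $se^{as}\ge2$ and $b:=a/(e^a-1)<1/2$. Set

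$$
X_i=1-e^{-aV_i},\qquad [L,U]=[0,1-e^{-a}],\qquad \psi(dp)=be^{ap}\,dp,\qquad \alpha=1-2b.
$$

The loss has density $1/(a(1-x))\in[1/a,\,e^a/a]$ on $[L,U]$. Its risk is

$$
R_\psi(F_X)=\int_0^1be^{ap}(1-e^{-ap})\,dp=1-b>\alpha.
$$

**Step 3: The OQRC bound rarely exceeds $\alpha$.**

Suppose that $S_{i-1}/m\ge V_{(i)}+2s$ for some $1\le i\le n$. The quantile function of the list defining $\Phi^+(\mathbf x)$ is at most $X_{(i)}$ on $(0,S_{i-1}/m]$, and at most $1$ everywhere. Thus

$$
1-\Phi^+(\mathbf x)\ge\int_{V_{(i)}+s}^{V_{(i)}+2s}be^{ap}e^{-aV_{(i)}}\,dp\ge bse^{as}\ge2b,
$$

that is, $\Phi^+(\mathbf x)\le\alpha$.

Now draw $\mathbf x$ uniformly and independently of the data. By (4) and the portmanteau theorem,

$$
\limsup_{m\to\infty}\mathbb E[1-F^+(\alpha)]
\le\limsup_{m\to\infty}\mathbb P\Big(\max_i\big(S_{i-1}/m-V_{(i)}\big)\le2s\Big)
\le\mathbb P(\Delta\le2s).
$$

Since $R^+>\alpha$ exactly when $1-F^+(\alpha)>\delta$, Markov's inequality yields

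$$
\limsup_{m\to\infty}\mathbb P(R^+>\alpha)<\frac1{(n+1)\delta}+\tau.
$$

Finally, $\mathbb P(R_{\rm test}>\alpha)\to1$ by (5), and the theorem follows. $\blacksquare$

### A.5 Proof of Proposition 4.2

Write $R_\psi(F)=1-D(F)/0.96$, where $D(F)=\int_{0.04}^1(1-F^{-1}(p))\,dp$. Then $D(F_X)=0.26\cdot0.01=0.0026$. Put $\alpha=1-0.0027/0.96$, so that $\alpha<R_\psi(F_X)$.

The list defining $\Phi^+(\mathbf x)$ has $D\ge0.0027$, and hence $\Phi^+(\mathbf x)\le\alpha$, in each of the following cases.

- $X_{(1)}=0$ and $S_0/m\ge0.05$, which gives $D\ge0.01$. By (4), the proportion of such $\mathbf x$ tends to $0.95^2=0.9025$.
- $X_{(1)}=X_{(2)}=0.99$ and $S_1/m\ge0.31$, which gives $D\ge0.27\cdot0.01$. By (4), the proportion of such $\mathbf x$ tends to $1-0.31^2=0.9039$.

Both limits exceed $0.9$. For all large $m$, we therefore have $R^+\le\alpha$ whenever $X_{(1)}=0$ or $X_{(1)}=X_{(2)}=0.99$. These disjoint events have total probability $(1-0.96^2)+0.26^2=0.146$. Since $\mathbb P(R_{\rm test}>\alpha)\to1$ by (5), the proposition follows. $\blacksquare$
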